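# Support estimation under the rolling ball condition in high dimension: minimax risk and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the support $S\subset\mathbb R^d$ of a density when balls of known radius $R$ roll freely inside and outside $S$, keeping track of the dimension. The density is comparable to the uniform one, except that it may decay at order $\alpha$ near the boundary. The support lies in a known ball of radius $20e^dR$, and its volume is at most $V\le e^{d^2}$ times that of a rolling ball. For fixed $\theta>0$ and $n\ge Ve^{\theta d}$, we prove that the minimax relative error in measure is at most $d^{-1/2}(V/n)^{2/(d+1+2\alpha)}$, up to logarithmic factors and with constants independent of $d$. This order is optimal when $V\ge e^{\theta d}$. When $n=o(V)$, the risk tends to $1$. Hence, when $V$ is exponential in $d$, the risk falls from $1$ to $d^{-1/2+o(1)}$ as $n$ crosses $V$ on the exponential scale. At these sample sizes the local convex hull recovers a vanishing fraction of a ball. Our estimator is not computationally efficient.

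## 1 Introduction

Consider a sample $\mathcal X_n=\{X_1,\dots,X_n\}$ of i.i.d. observations whose density $f$ has compact support $S\subset\mathbb R^d$. We measure the quality of an estimator $\hat S_n$ by the relative symmetric difference $|\hat S_n\Delta S|/|S|$, where $|\cdot|$ is the Lebesgue measure. The empty set has error $1$.

The classical estimator is the union of balls of Devroye and Wise [5]. When balls roll freely inside and outside $S$, hulls converge faster. In [17], the $r$-convex hull is shown to reach the rate $(\ln n/n)^{2/(d+1)}$ for densities bounded from below. Following an idea of [6], Aaron and Bodart [2] study the local convex hull
$$\hat H_r=\bigcup_{X\in\mathcal X_n}\operatorname{conv}\big(B(X,r)\cap\mathcal X_n\big).$$
For densities that decay at order $\alpha$ near $\partial S$, they obtain the rate $(\ln n/n)^{2/(d+1+2\alpha)}$ and suggest that it is optimal. The corresponding minimax exponents are established in [15] for $\alpha=0$ and in [9] for $d=2$.

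These results hold for fixed $d$. They do not say how many observations are needed when $d$ is large, a setting usually regarded as out of reach (see the discussion in [1]). For convex bodies, lower bounds are known. Improving on [7], Kur, Dagan and Rakhlin [13] show that the risk is at least $cn^{-2/(d+1)}$ with an absolute constant $c$. It therefore stays bounded away from zero whenever $\ln n=O(d)$. Positive results based on Hermite expansions are available when the underlying measure is Gaussian [11], and in [4] for Lipschitz regression under log-concave designs. In our problem the underlying measure is itself the unknown, and its support may be neither convex nor connected.

In this paper we determine the minimax risk for the geometric model of [2], up to logarithmic factors and uniformly in $d$, outside a subexponential window of sample sizes. We assume the bounds on the density and on the location of $S$ given in Definition 2. The critical sample size is the ratio $V$ between the volume of the support and that of one rolling ball. Below it, nothing can be estimated in the worst case. Once $n$ exceeds it by an arbitrarily small exponential factor, the relative error is at most of order $d^{-1/2}$, up to logarithms. Thus convex supports and smooth supports, which have the same exponent in fixed dimension, behave differently in high dimension.

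The proof has two parts. First, a heat kernel bound, derived from the sharp isoperimetric inequality, shows that $S$ is essentially covered by about $V$ Lipschitz images of a Gaussian measure. Second, on each of these images we truncate Hermite expansions twice, once for the normal vector and once for the signed distance. This locates the boundary to within about $Rd^{-3/2}$.

Section 2 gives the framework and the results. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 deals with convex supports and hull estimators.

## 2 General framework and main results

### 2.1 Notation and geometrical concepts

Throughout, $d\ge2$, $B$ is the closed unit ball, $\omega_d=|B|$, and $\oplus$ is the Minkowski sum. The loss is scale invariant, so we take $R=1$.

**Definition 1.** Unit balls roll freely inside and outside a nonempty compact set $S$ if every $x\in\partial S$ admits a unit vector $u_x$ such that $B(x-u_x,1)\subset S$ and the interior of $B(x+u_x,1)$ does not meet $S$.

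For such a set, let $s$ be the signed distance to $\partial S$, negative inside, and let $K=\{s\le-1\}$.

**Proposition 1.** Every $x$ with $|s(x)|<1$ can be written $x^*+s(x)u_{x^*}$ with $x^*\in\partial S$, and $s(x^*+tu_{x^*})=t$ for $|t|\le1$. Moreover $S=K\oplus B$, $\operatorname{dist}(\cdot,K)=(1+s)_+$, and
$$|\{s\le t\}|\le(1+t)^d|S|\quad(t\ge0),\qquad |\{s\le-t\}|\ge(1-t)^d|S|\quad(0\le t<1).\tag{1}$$

*Proof.* If $x^*$ is a nearest boundary point to $x$, the ball $B(x,|s(x)|)$ is tangent at $x^*$ to the rolling ball on the opposite side. This gives the assertions before (1). The bounds (1) follow from Kneser's inequality [12]: $|K\oplus\lambda tB|\le\lambda^d|K\oplus tB|$ for $\lambda\ge1$ and $t>0$. ∎

**Definition 2.** Let $\alpha\ge0$, $\Lambda\ge4$, $1\le V\le e^{d^2}$ and $D=20e^d$. The class $\mathcal S(d,V)$ consists of the sets $S\subset B(0,D)$ that satisfy Definition 1 and $|S|\le V\omega_d$. A density $f$ with support $S$ is *admissible* if
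$$\frac{\min\{1,\ d\cdot\operatorname{dist}(x,\partial S)\}^\alpha}{\Lambda|S|}\le f(x)\le\frac{\Lambda}{|S|},\qquad x\in S.$$
The minimax risk is
$$\mathcal R(n,d,V)=\inf_{\hat S_n}\ \sup_{S\in\mathcal S(d,V),\ f\text{ admissible}}\mathbb E\,\frac{|\hat S_n\Delta S|}{|S|}.$$

The lower bound on $f$ is the decay condition of [2]. It is normalized at depth $1/d$, where most of the volume of a unit ball lies. Uniform densities are always admissible.

We also need some classical Gaussian inequalities. Let $G$ be a standard Gaussian vector in a Euclidean space of any dimension, and write $\|F\|_p=(\mathbb E|F(G)|^p)^{1/p}$. Let $\Pi_k$ be the orthogonal projection on polynomials of degree at most $k$, and let $O_t$ be the Ornstein–Uhlenbeck semigroup, with $O_\infty=\mathbb E$.

**Proposition 2.** Let $F$ be a $\tau$-Lipschitz map with values in $\mathbb R^j$.

i) If $j=1$, $p\ge2$ and $0<t\le\infty$, then $\|F-O_tF\|_p\le C\sqrt{p\min(t,1)}\,\|\nabla F\|_p$, with $C$ absolute.

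ii) For $k\ge 1$, we have $\|F-\Pi_kF\|_2^2\le j\tau^2/k$ and $\|O_t(F-\Pi_kF)\|_2\le e^{-kt}\|F-\Pi_kF\|_2$.

iii) Let $\nu$ be the law of $F(G)$. If $h$ is $C^1$ and Lipschitz with $\int e^hd\nu=1$, then $\int he^hd\nu\le\frac{\tau^2}2\int|\nabla h|^2e^hd\nu$. If $E$ is closed and $\nu(E)=1/2$, then $\nu(E\oplus tB)\ge\mathbb P(\mathcal N(0,1)\le t/\tau)$.

Point i) is Pisier's argument [16]: one differentiates $F(G\cos\varphi+G'\sin\varphi)$ for $0\le\varphi\le\arccos e^{-t}$. Point ii) follows from the Hermite expansion, since the Jacobian of $F$ has squared Hilbert–Schmidt norm at most $j\tau^2$. Point iii) consists of the Gaussian logarithmic Sobolev and isoperimetric inequalities [3].

### 2.2 Main results

Fix $\theta\in(0,1]$. Unless stated otherwise, $c,C,C_0,\dots$ are positive constants that depend only on $\alpha$, $\Lambda$ and $\theta$. Set
$$\rho_n=(V/n)^{2/(d+1+2\alpha)},\qquad L_n=\ln(ed/\rho_n).$$

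**Theorem 1.** For all $d\ge2$, $1\le V\le e^{d^2}$ and $n\ge Ve^{\theta d}$,
$$\mathcal R(n,d,V)\le C\,\frac{\rho_n L_n^4}{\sqrt d}.$$

The next result shows that neither the rate nor the critical sample size can be essentially improved.

**Theorem 2.** Let $d\ge2$ and $1\le V\le e^{d^2}$.

i) For all $n$, $\ \mathcal R(n,d,V)\ge1-n/\lfloor V\rfloor$.

ii) If $V\ge e^{\theta d}$ and $n\ge V$, then $\mathcal R(n,d,V)\ge c\,\rho_n/\sqrt{dL_n}$.

For fixed $d$, point ii) confirms, up to logarithms, the optimality in measure suggested in [2]. When $d$ grows, the two theorems immediately give a sharp threshold.

**Corollary 1.** Let $V=e^{vd}$ and $n=\lceil e^{ud}\rceil$, with $u,v>0$ fixed. As $d\to\infty$,
$$\mathcal R(n,d,V)\to1\quad\text{if }u<v,\qquad\qquad \mathcal R(n,d,V)=d^{-1/2+o(1)}\quad\text{if }u>v.$$

For smooth convex supports of bounded diameter, the factor $V$ is not needed.

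**Theorem 3.** Restrict $\mathcal S(d,V)$ to its convex members of diameter at most $D_0$. For $n\ge e^{\theta d}$, the minimax risk on this class is at most $C(\ln ed)^2/\sqrt d$, where $C$ also depends on $D_0$.

By [13], the analogous statement fails without the inner rolling ball. Finally, hulls cannot achieve these results.

**Proposition 3.** If $f$ is uniform on a ball $S$, every estimator $\hat S_n\subset\operatorname{conv}(\mathcal X_n)$ satisfies
$$\mathbb E\frac{|\hat S_n\Delta S|}{|S|}\ge1-e^{-t}-n(2t/d)^{d/2},\qquad0<t<d.$$

This applies to the local convex hull for any choice of radius or neighbours. Taking $t=\sqrt d$, its risk tends to $1$ for every $u$ in Corollary 1.

The estimator of Theorem 1 uses the parameters of the model and searches a very large finite family of sets. We claim no Hausdorff or topological guarantee for it. The behaviour of the risk in the window $V\le n\le Ve^{o(d)}$ is not determined here.

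## 3 Proof of Theorem 1

### 3.1 Technical framework and lemmas

Let $S\in\mathcal S(d,V)$. We first regularize its signed distance, following Lasry and Lions [14].

**Lemma 1.** There is a $1$-Lipschitz function $\Phi:\mathbb R^d\to[-1,\infty)$, with $4$-Lipschitz gradient, such that $\Phi=s$ on $\{|s|\le1/2\}$, $\Phi\le0$ on $S$, and $3s/4\le\Phi\le s$ outside $S$.

*Proof.* Let $g(x)=\min_y\{\operatorname{dist}(y,K)+|x-y|^2\}$. This function is $1$-Lipschitz and $g-|\cdot|^2$ is concave. It equals $s+3/4$ where $s\ge-1/2$, and it lies in $[0,1/4]$ elsewhere. Put
$$\Phi(x)=\max_y\{g(y)-2|x-y|^2\}-7/8 .$$
Then $\Phi$ is $1$-Lipschitz and $g-7/8\le\Phi\le g-3/4$. When $|s(x)|\le1/2$, the upper bound is attained at $y=x+u_{x^*}/4$. This gives the stated values and bounds.

Clearly $\Phi+2|\cdot|^2$ is convex. The function $\Phi-2|\cdot|^2$ is concave because
$$g(y)-2|x-y|^2-2|x|^2=(g(y)-|y|^2)-|y-2x|^2$$
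is jointly concave. Hence $\nabla\Phi$ is $4$-Lipschitz. ∎

Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Define
$$U=\psi(4d\,\Phi),\qquad w=e^{-U},\qquad Z=\int w,\qquad \pi(dx)=w(x)\,dx/Z .$$
Then $w=1$ on $S$, and
$$e^{-4d\Phi_+}\le w\le2e^{-\beta\Phi}\quad\text{for all }\beta\in[0,4d].\tag{2}$$
We have $|\nabla U|\le4d$, the map $\nabla U$ is $32d^2$-Lipschitz, and $\nabla^2U\succeq-16d\,I$. By (1), $\int e^{-bds_+}\le|S|\,b/(b-1)$ for $b>1$. Since $w\le2e^{-3ds_+}$, this yields
$$|S|\le Z\le3|S|,\qquad\int e^{U/2}d\pi\le5.\tag{3}$$

Given a scale $r\in(0,1]$, we use the notation
$$m=32d/r^2,\qquad\sigma=r/\sqrt d,\qquad\ell=\ln(ed/r),\qquad\eta=e^{-a\ell}.$$
The constant $a=a(\alpha,\Lambda)\ge1$ is chosen in Section 3.3. Let $\gamma$ be the density of $\mathcal N(0,I/m)$. For $y\in\mathbb R^d$ and $\beta\in[0,4d]$, define the probability measures
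$$\pi_y(dx)\propto w(x)\gamma(x-y)\,dx,\qquad\nu_{\beta,y}(dx)\propto e^{-\beta\Phi(x)}\gamma(x-y)\,dx .$$

The next lemma uses the heat flow map of Kim and Milman [10].

**Lemma 2.** There is a map $H_\beta:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ such that $H_\beta(y,G')$ has law $\nu_{\beta,y}$ when $G'$ is standard Gaussian. It satisfies $|H_\beta(y,0)-y|\le1$ and
$$|H_\beta(y,g)-H_\beta(y',g')|\le4|y-y'|+3m^{-1/2}|g-g'|.$$

*Proof.* Put $W(x)=\beta\Phi(x/\sqrt m)$ and $\bar y=\sqrt m\,y$, so that $\|\nabla^2W\|\le1/2$. For $0\le u\le1$, let $f_u=e^{-W_u}$ be the convolution of $e^{-W}$ with $\mathcal N(0,uI)$. Then $|\nabla W_u|\le\beta/\sqrt m$.

For $u>0$ we have $\nabla^2W_u=I/u-\Sigma/u^2$, where $\Sigma$ is the covariance of a measure whose potential has Hessian between $(1/u-1/2)I$ and $(1/u+1/2)I$. The Cramér–Rao and Brascamp–Lieb inequalities give
$$(1/u+1/2)^{-1}I\preceq\Sigma\preceq(1/u-1/2)^{-1}I.$$
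Hence $\|\nabla^2W_u\|\le1$.

Let $\phi$ be the standard Gaussian density. For $t\in[0,1]$, put
$$p_t(z)=f_{1-t^2}(\bar y+tz)\phi(z)/f_1(\bar y),\qquad v_t(z)=-(\nabla W_{1-t^2})(\bar y+tz).$$
The heat equation for $f_u$ gives $\partial_tp_t+\operatorname{div}(p_tv_t)=0$. The field $v_t$ is bounded and Lipschitz, so the flow $\dot z=v_t(z)$, $z(0)=g$, transports $p_0=\phi$ to $p_1$. Set $H_\beta(y,g)=y+z(1)/\sqrt m$. By Gronwall's lemma, $|z(1)-z'(1)|\le e(|g-g'|+|\bar y-\bar y'|)$, which concludes the proof. ∎

The logarithm of $w$ is strongly curved across $\partial S$. The following lemma replaces it by a multiple of $\Phi$, at a polynomial cost.

**Lemma 3.** For every $y$ there is an integer $\beta\in[0,4d]$ such that $\pi_y\le Cd\,\nu_{\beta,y}$, with $C$ absolute.

*Proof.* Let $z(\beta)=\int e^{-\beta\Phi(x)}\gamma(x-y)dx$. Since $\Phi\ge-1$, we have $z(\lceil\beta\rceil)\le e\,z(\beta)$. By (2), it suffices to find a real $\beta\in[0,4d]$ with $z(\beta)\le Cd\,(w*\gamma)(y)$.

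If $\nu_{0,y}(S)\ge1/2$, then $z(0)\le2(w*\gamma)(y)$. If $\nu_{4d,y}(S)\le1/2$, then $z(4d)\le2(w*\gamma)(y)$ by (2).

Otherwise, by continuity, $\nu_{\beta,y}(S)=1/2$ for some $\beta$. As $3/\sqrt m\le1$, Lemma 2 and Proposition 2 iii) give $\nu_{\beta,y}(0<s\le1/d)\ge1/(3d)$. On this layer $e^{-\beta\Phi}\le1\le e^4w$. Therefore $z(\beta)\le3e^4d\,(w*\gamma)(y)$. ∎

**Definition 3.** Fix $C_0\ge2$ and an integer $0\le N\le e^{C_0\ell}$. A *chart* is a triple $(S,\beta,F)$, where $S\in\mathcal S(d,V)$, $\beta\in\{0,\dots,4d\}$, and $F:\mathbb R^N\to\mathbb R^d$ is $C_0\sigma$-Lipschitz with $|F(0)|\le C_0D$. Its *measure* is $\mu=\mathbb E\,\nu_{\beta,F(G)}$.

By Lemma 2, $\mu$ is the law of $\Psi(G,G')=H_\beta(F(G),G')$, and $\Psi$ is $C\sigma$-Lipschitz on $\mathbb R^{N+d}$. The next lemma is the source of the factor $d^{-1/2}$.

**Lemma 4.** Let $k\ge c_0d/\ell$ be an integer. The set of all charts can be partitioned into at most $\exp\big(Cd^2\ell\binom{N+d+k}{k}\big)$ classes such that any two charts $(S,\beta,F)$ and $(S',\beta',F')$ of the same class satisfy
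$$\mu\big(|\Phi-\Phi'|>\delta\big)\le\eta,\qquad\text{where }\delta=C\ell^2r^2d^{-3/2}.$$
Here $\mu$ is the measure of the first chart, and $C\ge1$ may also depend on $c_0$ and $C_0$.

*Proof.* We use the following observation twice. Let $\Theta$ and $\Theta'$ be $C\sigma$-Lipschitz maps from $\mathbb R^{N+d}$ to $\mathbb R^j$, $j\le3d$, with $\|\Pi_k(\Theta-\Theta')\|_2\le\sigma$. By Proposition 2 ii), $\|\Theta-\Theta'\|_2\le C\sigma\sqrt\ell$. Applying point i) to the scalar function $|\Theta-\Theta'|$ gives
$$\|\Theta-\Theta'\|_p\le C\sigma\sqrt{\ell+p},\qquad p\ge2.\tag{4}$$
The maps used below have $L^2$ norm at most $De^{C\ell}$, and their projections lie in a space of dimension at most $3d\binom{N+d+k}k$. Sorting these projections into cells of diameter $e^{-C\ell}$ therefore respects the announced number of classes.

*Step 1: a common dominating measure.* Sort the charts according to $\beta$ and, to precision $\sigma$, according to $\Pi_k\Theta$, where
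$$\Theta=(F,\ \Psi,\ \nabla\Phi\circ\Psi).$$
Choose a representative in each class, and mark its objects with a superscript $0$. For a chart of this class, let $h_G$ be the logarithm of the density of $\nu_{\beta,F(G)}$ with respect to $\nu^0_{\beta,F^0(G)}$. Then
$$\nabla h_G(x)=-\beta(\nabla\Phi-\nabla\Phi^0)(x)+m\big(F(G)-F^0(G)\big).$$
Since $\nabla\Phi^0$ is $4$-Lipschitz and $5\beta\le m$, we get $|\nabla h_G(\Psi)|\le2m|\Theta-\Theta^0|$. Take $p=a\ell+2$. As $m\sigma^2=32$, (4) gives
$$\|\nabla h_G(\Psi)\|_{2p}\le C\sqrt{m\ell}.$$

Given $G$, the vector $\Psi$ has law $\nu_{\beta,F(G)}$ and is a $3m^{-1/2}$-Lipschitz function of $G'$. Proposition 2 iii), applied to $\nu^0_{\beta,F^0(G)}$, and Proposition 2 i), applied in the variable $G'$, give
$$0\le\mathbb E[h_G(\Psi)\mid G]\le\frac{9}{2m}\mathbb E\big[|\nabla h_G(\Psi)|^2\mid G\big],$$
$$\big\|h_G(\Psi)-\mathbb E[h_G(\Psi)\mid G]\big\|_p\le C\sqrt{p/m}\,\|\nabla h_G(\Psi)\|_p .$$
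Hence $\|h_G(\Psi)\|_p\le C\ell$. By Markov's inequality, $\mathbb P(h_G(\Psi)>C_1\ell)\le\eta/2$ for some $C_1$. It follows that
$$\mu(E)\le e^{C_1\ell}\mu^0(E)+\eta/2\quad\text{for every Borel set }E.\tag{5}$$

*Step 2: approximation under $\mu^0$.* Put $\eta_1=e^{-C_1\ell}\eta/4$ and $\zeta=\eta_1r^2d^{-3/2}\le\sigma$. Subdivide each class, to precision $\zeta$, according to
$$\Pi_k\big(\Phi\circ\Psi^0,\ \nabla\Phi\circ\Psi^0\big).$$
For two charts of the same subclass, let $g=(\Phi-\Phi')\circ\Psi^0$, and now take $p=\ln(1/\eta_1)\le C\ell$. The chain rule and (4) give
$$\|\nabla g\|_p\le C\sigma\,\|(\nabla\Phi-\nabla\Phi')\circ\Psi^0\|_p\le C\sigma^2\sqrt\ell .$$
Let $t=C_2\ell/k$. If $C_2$ is large enough, Proposition 2 yields
$$\|O_tg\|_2\le\zeta+C\sigma e^{-C_2\ell}\le2\zeta,$$
$$\|g-O_tg\|_p\le C\sqrt{pt}\,\sigma^2\sqrt\ell\le C\ell^2r^2d^{-3/2}.$$
Markov's inequality, applied to both terms, gives $\mu^0(|\Phi-\Phi'|>\delta)\le2\eta_1$. We conclude with (5). ∎

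### 3.2 Covering the support by charts

Consider the diffusion $dY_t=-\nabla U(Y_t)dt+\sqrt2\,d\mathbf B_t$, where $\mathbf B$ is a Brownian motion. It is reversible with respect to $\pi$. For $\lambda\ge0$, put $\kappa=(U-\lambda)_+^2$ and
$$Q_Tg(z)=\mathbb E_z\Big[g(Y_T)\exp\Big(-\int_0^T\kappa(Y_t)dt\Big)\Big].$$
By the Feynman–Kac formula, this is the symmetric sub-Markov semigroup on $L^2(w)$ associated with the form $\mathcal E(\varphi)=\int(|\nabla\varphi|^2+\kappa\varphi^2)w$.

The following bound contains no factor of the form $C^d$. This is what makes the threshold sharp.

**Lemma 5.** For almost every $z$, the measure $Q_T(z,\cdot)$ has a density $q_z$ with respect to $\pi$, and
$$\int q_z^2\,d\pi\le12\,V\,e^{100/T+9\lambda}.$$

*Proof.* Let $\varphi$ be in the domain of $\mathcal E$, with $\int\varphi^2w=1$. Put $h=\varphi^2w\in W^{1,1}(\mathbb R^d)$ and $v=\int_{\{\varphi\ne0\}}w$. Jensen's inequality gives $\int h\ln h\ge-\ln v-\int Uh$. The sharp Sobolev inequality and Jensen's inequality again give
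$$\int|\nabla h|\ge d\,\omega_d^{1/d}\|h\|_{L^{d/(d-1)}}\ge d\,\omega_d^{1/d}e^{\frac1d\int h\ln h}\ge d+\ln\frac{\omega_d}v-\int Uh.\tag{6}$$

Let $\xi$ be the gradient of
$$\psi(\operatorname{dist}(x,K))=\min_y\{\operatorname{dist}(y,K)+|x-y|^2/2\}.$$
This function is $1$-Lipschitz, and it becomes concave after subtracting $|x|^2/2$. Hence $|\xi|\le1$ and $\operatorname{div}\xi\le d$ in the sense of distributions. In particular $-\int\langle\xi,\nabla h\rangle\le d$.

On $S$ we have $\nabla U=0$. On $\{0<s<1/2\}$ we have $\xi=\nabla\Phi$, which is a unit vector. On $\{s\ge1/2\}$ we have $U\ge d$. Therefore $|\nabla U|\le\langle\xi,\nabla U\rangle+8U$ almost everywhere. Since $\nabla h=w\nabla(\varphi^2)-h\nabla U$, we obtain
$$\int|\nabla h|\le\int|\nabla(\varphi^2)|w+\int\langle\xi,\nabla U\rangle h+8\int Uh\le d+2\int|\nabla(\varphi^2)|w+8\int Uh.\tag{7}$$

The terms $d$ in (6) and (7) cancel. Put $v_0=\omega_de^{-9\lambda}$. Using $U\le\lambda+\sqrt\kappa$ and the Cauchy–Schwarz inequality, we find
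$$\ln(v_0/v)\le4\Big(\int|\nabla\varphi|^2w\Big)^{1/2}+9\Big(\int\kappa\varphi^2w\Big)^{1/2}\le10\sqrt{\mathcal E(\varphi)}.\tag{8}$$

We now use Nash's argument, in the form of [8]. Let $g\ge0$ be in $L^2(w)$ with $\int gw=1$. Put $e(t)=\int(Q_tg)^2w$ and $\varphi=(Q_tg-e(t)/4)_+$. Then
$$\int\varphi^2w\ge e(t)/2,\qquad\int_{\{\varphi\neq0\}}w\le4/e(t),\qquad\mathcal E(\varphi)\le\mathcal E(Q_tg)=-e'(t)/2 .$$
By (8) and homogeneity, $b(t)=\ln(v_0e(t)/4)$ satisfies $b'\le-b_+^2/100$. Thus $b(T)\le100/T$, that is,
$$\|Q_T\|^2_{L^1(w)\to L^2(w)}\le4e^{100/T}/v_0.$$
By duality, the same bound holds from $L^2(w)$ to $L^\infty$. Passing from $w$ to $\pi$ multiplies it by $Z\le3V\omega_d$. ∎

**Lemma 6.** Let $r=1$. There are $C_0$ and $N$, independent of $S$, such that every $S\in\mathcal S(d,V)$ has at most $Ve^{\theta d/4+C\ell}$ charts whose measures $\mu_i$ satisfy
$$|E\cap S|\le C_*d^2|S|\big(\eta+\max_i\mu_i(E)\big)\quad\text{for every Borel set }E.$$
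The constant $C_*$ is absolute.

*Proof.* Take $T=400/(\theta d)$ and $\lambda=C\ell$. Replace $q_z$ by $0$ when $U(z)>\lambda$, and let $\bar q=\int q_z\,\pi(dz)$. By stationarity, $\bar q\le1$. By (3), if the constant in $\lambda$ is large enough,
$$1-\int\bar q\,d\pi\le T\int\kappa\,d\pi+\pi(U>\lambda)\le(40T+5)e^{-\lambda/2}\le\eta/3 .$$

As in Wyner's covering argument [19], draw $z_1,\dots,z_M$ independently from $\pi$. By Lemma 5,
$$\mathbb E\Big\|\frac1M\sum_iq_{z_i}-\bar q\Big\|^2_{L^2(\pi)}\le\frac{12Ve^{\theta d/4+9\lambda}}M .$$
This is at most $\eta^2/9$ for some $M\le Ve^{\theta d/4+C\ell}$. We can thus choose the $z_i$ so that, for every measurable $\chi:\mathbb R^d\to[0,1]$,
$$\int\chi\,d\pi\le\frac1M\sum_i\mathbb E_{z_i}\chi(Y_T)+\frac{2\eta}3.\tag{9}$$
Points with $U(z_i)>\lambda$ have $q_{z_i}=0$ and may be replaced by points of $S$. Hence we may assume $s(z_i)\le(\lambda+1)/(3d)\le C$.

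Next we pass to finitely many Gaussian variables. Let $\tilde{\mathbf B}$ be the piecewise linear interpolation of $\mathbf B$ on $J$ equal subintervals of $[0,T]$. It is a linear function of a standard Gaussian vector $G_1\in\mathbb R^{dJ}$, with $\int_0^T|\tilde{\mathbf B}'|^2=|G_1|^2$. Let $\tilde Y$ solve the equation of $Y$, started at $z_i$, with $\tilde{\mathbf B}$ in place of $\mathbf B$. Since $\nabla^2U\succeq-16dI$, Gronwall's lemma shows that $\tilde Y_T$ is a Lipschitz function of $G_1$ with constant
$$e^{16dT}\sqrt{2T}\le C/\sqrt d.$$

Put $\epsilon_t=\sqrt2(\mathbf B_t-\tilde{\mathbf B}_t)$ and $\Delta_t=Y_t-\tilde Y_t-\epsilon_t$. Then $\frac d{dt}|\Delta_t|\le16d|\Delta_t|+32d^2|\epsilon_t|$. Moreover $\epsilon_T=0$ and $\mathbb E|\epsilon_t|^2\le dT/J$. It follows that $\mathbb E|Y_T-\tilde Y_T|\le Cd/\sqrt J$. Choose $J\le e^{C\ell}$ so that
$$\sqrt m\,\mathbb E|Y_T-\tilde Y_T|\le\eta/3.$$
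Set $N=d(J+1)$ and $F_i(G_1,G_2)=\tilde Y_T+G_2/\sqrt m$. Since $|F_i(0)-z_i|\le4dT$, the triples $(S,\beta,F_i)$ are charts for a large enough $C_0$. Let $\mu_{i,\beta}$ be their measures.

Finally, take $\chi(x)=\int\pi_y(E)\gamma(y-x)dy$. This function is $\sqrt m$-Lipschitz and $\int\chi\,d\pi=\pi(E)$. By (9) and Lemma 3,
$$\pi(E)\le\eta+\frac1M\sum_i\mathbb E\,\pi_{F_i(G)}(E)\le\eta+Cd(4d+1)\max_{i,\beta}\mu_{i,\beta}(E),$$
with $C$ absolute. We conclude with $|E\cap S|\le3|S|\pi(E)$. ∎

At small scales we only need to cover a boundary layer, and constant maps $F$ suffice. Let $\mathcal L=h\mathbb Z^d$ with $h=(m\ln(ed))^{-1/2}$. Its cells have diameter less than $r$. Put
$$\mathcal L_S=\{y\in\mathcal L:|s(y)|\le5r\},\qquad S_r=\{-3r\le s\le0\}.$$

**Lemma 7.** Let $r\le1/10$.

i) $\#\mathcal L_S\le Vr^{1-d}(C\ell)^{d/2}$.

ii) For every Borel set $E$, $\ |E\cap S_r|\le C_*d\,|S|\max\nu_{\beta,y}(E)$. The maximum is over $y\in\mathcal L_S$ and $\beta\in\{0,\dots,4d\}$, and $C_*$ is absolute.

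iii) Let $S'\in\mathcal S(d,V)$ have signed distance $s'$. If $\mathcal L_S=\mathcal L_{S'}$ and $\lfloor s/r\rfloor=\lfloor s'/r\rfloor$ on this set, then $S\setminus S_r\subset S'$.

*Proof.* i) The cells centred on $\mathcal L_S$ lie in $\{|s|<6r\}$. By (1), this set has volume at most $12rd\,2^d|S|$. Divide by $h^d$ and use $\omega_d\le(C/d)^{d/2}$.

ii) The Poisson summation formula, applied in each coordinate, gives
$$1/2\le h^d\sum_{y\in\mathcal L}\gamma(x-y)\le2\quad\text{for all }x.$$
The same holds for the Gaussian density $\gamma_2$ with twice the variance. For $|x|>r$ we have $\gamma(x)\le2^{d/2}e^{-8d}\gamma_2(x)$, so the terms with $|x-y|>r$ contribute at most $1/4$. Hence $h^d\sum_{y\in\mathcal L_S}\gamma(x-y)\ge1/4$ on $S_r$. Therefore
$$|E\cap S_r|\le4h^d\sum_{y\in\mathcal L_S}(w*\gamma)(y)\,\pi_y(E)\le8Z\max_{y\in\mathcal L_S}\pi_y(E).$$
Lemma 3 and (3) give the result.

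iii) Every $x\in\partial S'$ is at distance less than $r$ from some $y\in\mathcal L$. Then $|s'(y)|<r$, so $s(y)\ge-r$ and $s(x)>-2r$. Thus $\partial S'$ does not meet $\{s\le-2r\}$.

Now let $s(x)<-3r$. Move from $x$ towards a nearest point of $\partial S$ until $s=-3r$, and then straight to a nearest lattice point $y$. This path stays in $\{s\le-2r\}$. Its endpoint belongs to $\mathcal L_S$ and satisfies $s'(y)<0$. Hence $x\in S'$. ∎

### 3.3 Proof of Theorem 1

Let $r^*=C_3L_n\sqrt{\rho_n}$, where $C_3\ge1$ is chosen below. We distinguish two cases.

- **Case A:** $r^*\le1/10$. Take $r=r^*$, $N=0$ and $k=d$. The charts of $S$ are the triples $(S,\beta,y)$ with $y\in\mathcal L_S$.
- **Case B:** $r^*>1/10$. Take $r=1$, the charts of Lemma 6, and $k=\lfloor\theta d/(4\ln(N+d+1))\rfloor$.

In Case B we have $L_n^2\rho_n\ge c$. Since $\mathcal R\le1$, we may then assume that $d$ exceeds any given constant. In particular, $k\ge c_0d/\ell$ in both cases.

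Let $\delta$ be given by Lemma 4, and put
$$\varepsilon=d\delta,\qquad\varepsilon_0=r^2/\sqrt d\le\varepsilon,\qquad p_0=\varepsilon_0^{1+\alpha}.$$
In both cases $\ell\le L_n$ and $r\le10r^*$, so $\varepsilon\le CL_n^4\rho_n/\sqrt d$. It suffices to prove that $\mathcal R\le C\varepsilon$, and we may assume $\varepsilon\le1$. Since $C_*$ is absolute, we can fix $a=a(\alpha,\Lambda)$ so that $2C_*d^2\eta\le p_0/\Lambda$ for all $d$ and $r$.

*A finite family of sets.* We give each $S\in\mathcal S(d,V)$ a signature, which consists of:

- the integer $\lfloor\varepsilon^{-1}\ln(|S|/\omega_d)\rfloor$;
- the list of the classes of its charts in Lemma 4;
- in Case A, the set $\mathcal L_S$ and the values of $\lfloor s/r\rfloor$ on it.

For each signature that occurs, choose one set $S'$ having it. Let $\mathcal A$ be the family of the sets $S'\oplus2\delta B$.

In Case A, $\binom{2d}d\le4^d$, and each point of $\mathcal L_S$ has at most $e^{Cd^2\ell}$ possible positions. In Case B, $\binom{N+d+k}k\le(N+d+1)^k\le e^{\theta d/4}$. Lemmas 4, 6 and 7 thus give
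$$\ln\#\mathcal A\le Vr^{1-d}(C\ell)^d\ \text{ in Case A},\qquad\ln\#\mathcal A\le Ve^{\theta d/2+C\ell}\ \text{ in Case B}.\tag{10}$$

Let $S'$ be the chosen set with the same signature as $S$, and let $A^*=S'\oplus2\delta B$. If $x\in S$ and $|\Phi(x)-\Phi'(x)|\le\delta$, then $\Phi'(x)\le\delta$, so $x\in A^*$ by Lemma 1. By Lemma 4, the set $E=\{|\Phi-\Phi'|>\delta\}$ has mass at most $\eta$ under every chart of $S$. Lemma 6 or Lemma 7, together with (1), now gives
$$|S\setminus A^*|\le p_0|S|/\Lambda,\qquad|A^*|\le e^{3\varepsilon}|S|.\tag{11}$$

*The estimator.* Let $\hat S_n$ be a set of least volume among the members of $\mathcal A$ that miss at most $2p_0n$ observations. If there is none, let $\hat S_n=\emptyset$. We claim that
$$p_0n\ge4\ln\#\mathcal A+Vd/r.\tag{12}$$
In Case A, $p_0n=d^{-(1+\alpha)/2}Vr^{1-d}(C_3L_n)^{d+1+2\alpha}$, so (12) follows from (10) when $C_3$ is large. In Case B, $p_0n\ge d^{-(1+\alpha)/2}Ve^{\theta d}$, so (12) holds for large $d$.

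Let $P$ be the law of the observations. By (11), $P(S\setminus A^*)\le p_0$. By Chernoff's bounds, $A^*$ misses more than $2p_0n$ observations with probability at most $e^{-p_0n/3}$. A fixed set $A$ with $P(S\setminus A)\ge4p_0$ misses at most $2p_0n$ observations with probability at most $e^{-p_0n/2}$. Hence, outside an event of probability at most $2e^{-p_0n/4}$,
$$|\hat S_n|\le e^{3\varepsilon}|S|\quad\text{and}\quad P(S\setminus\hat S_n)\le4p_0 .$$

By (1), the points of $S$ at depth less than $\varepsilon_0/d$ have volume at most $\varepsilon_0|S|$. At the other points, $f\ge\varepsilon_0^\alpha/(\Lambda|S|)$. Thus $|S\setminus\hat S_n|\le(1+4\Lambda)\varepsilon_0|S|$, and
$$|\hat S_n\Delta S|=2|S\setminus\hat S_n|+|\hat S_n|-|S|\le C\varepsilon|S| .$$
On the exceptional event the loss is at most $1+e^3V$. By (12), its contribution to the risk is at most $CV/(p_0n)^2\le C\varepsilon_0$. This concludes the proof. ∎

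## 4 Proof of Theorem 2

A maximal $6$-separated subset of $B(0,D-2)$ has at least $((D-2)/6)^d\ge2V$ points, which we call sites. Suppose that we place convex bodies, in which a unit ball rolls freely, within distance $2$ of distinct sites. Their union then satisfies Definition 1.

### 4.1 Proof of point i)

Take $J=\lfloor V\rfloor$ disjoint pairs of sites, and choose one site in each pair by independent fair coins. Let $f$ be uniform on the union of the unit balls centred at the chosen sites.

At least $J-n$ pairs receive no observation. Given the sample, their coins are still fair. On the two balls of such a pair, any estimator therefore makes a conditional expected error equal to $\omega_d$. The risk is at least $(J-n)/J$. ∎

### 4.2 A technical lemma

Put $b=\theta/2$ and $R_0=1+b$. As before, $\ell=\ln(ed/r)$.

**Lemma 8.** For $0<r\le c$, let $u=br^2/(5d)$. There are $Q\ge2^{16}$ convex bodies, with $\ln Q\ge c(2r)^{1-d}$, such that:

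i) each contains $B(0,R_0-u)$, is contained in $B(0,R_0+u)$, and satisfies Definition 1;

ii) the symmetric difference of any two has volume at least $cr^2(d\ell)^{-1/2}\omega_dR_0^d$.

*Proof.* Let $k=d/r^2$, and let $g$ be the smooth centred Gaussian field with covariance $e^{-k|x-y|^2/2}$. For $j=0,1,2$, consider the process $k^{-j/2}\partial_v^jg(x)$, indexed by $x\in B(0,2)$ and unit vectors $v$. Its variance is at most $3$, and its canonical metric is at most $C(\sqrt k|x-x'|+|v-v'|)$. By Dudley's entropy bound, the expected supremum of its absolute value is at most $C\sqrt{d\ell}$. Hence, for $t=c/(k\sqrt{d\ell})$ with $c$ small, the event
$$\Omega=\Big\{|tg|\le\frac b{10k},\quad|t\nabla g|\le\frac b{10},\quad\|t\nabla^2g\|\le\frac b{10}\quad\text{on }B(0,2)\Big\}$$
has probability at least $1/2$.

Let $\varphi(x)=(|x|^2-R_0^2)/2+tg(x)$ and $S_g=\{x\in B(0,2):\varphi(x)\le0\}$. On $\Omega$, this set is convex and lies between the two stated balls. At a boundary point $x$, with outer normal $u_x$, we have $|\nabla\varphi(x)|\ge1+b/2$. For $z\in B(x-u_x,1)\cap B(0,2)$, Taylor's formula gives
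$$\varphi(z)\le|\nabla\varphi(x)|\langle u_x,z-x\rangle+\tfrac12(1+b/10)|z-x|^2\le0 .$$
As $S_g$ lies in the interior of $B(0,2)$, connectedness shows that $B(x-u_x,1)\subset S_g$. Thus i) holds on $\Omega$.

Let $\nu$ be the uniform law on the shell $\{\,\big||x|^2-R_0^2\big|\le2t\}$. This shell has volume at least $dt\,\omega_dR_0^d/3$. For an independent copy $g'$ of $g$, put
$$\Gamma=\int\min\{1,(-g-1)_+,(g'-1)_+\}\,d\nu\ \le\ \nu(S_g\setminus S_{g'}).$$
The mean of $\Gamma$ is a positive absolute constant, and $\Gamma$ is a $1$-Lipschitz function of $(g,g')\in L^2(\nu)^2$.

By Schur's test, the covariance operator of $g$ on $L^2(\nu)$ has norm at most $\sup_x\int e^{-k|x-y|^2/2}\nu(dy)$, where $x$ ranges over the shell. The radial projection of the shell on the unit sphere is $1$-Lipschitz, and a spherical cap of Euclidean radius $v$ has normalized measure at most $v^{d-1}$. The norm is therefore at most
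$$\int_0^\infty(2v/k)^{(d-1)/2}e^{-v}dv\le(2r)^{d-1}.$$
Gaussian concentration gives $\mathbb P(\Gamma\le\mathbb E\Gamma/2)\le\exp(-c_1(2r)^{1-d})$. Conditioning both fields on $\Omega$ multiplies this bound by at most $4$.

Now draw $Q=\lfloor\exp(c_1(2r)^{1-d}/4)\rfloor$ independent conditioned fields. For small $r$, a union bound shows that all pairs satisfy ii) with positive probability. ∎

### 4.3 Proof of point ii)

Let $J=\lfloor V(1+\theta)^{-d}\rfloor$. Since $V\ge e^{\theta d}$, we have $J\ge\max(1,2^{-d-1}V)$. Place one of the $Q$ bodies of Lemma 8 at each of $J$ sites. Every such union belongs to $\mathcal S(d,V)$ and has volume between $J\omega_dR_0^d/2$ and $2J\omega_dR_0^d$.

A greedy selection yields at least $Q^J/(2^JQ^{J/2})\ge Q^{J/4}$ unions, any two of which differ at $J/2$ sites or more. Their pairwise symmetric differences have volume at least $cr^2(d\ell)^{-1/2}J\omega_dR_0^d$.

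Let $S^+$ be the union of the balls of radius $R_0+u$ centred at the $J$ sites. Let $P^+$ be the law on $S^+$ with density proportional to
$$h(x)=\min\{1,\ d\cdot\operatorname{dist}(x,\partial S^+)\}^\alpha.$$
To each selected union $S$ we attach the law $P_S=P^+(\cdot\mid S)$. By (1), $|S|/4\le\int_Sh\le|S|$, so its density is admissible.

The set $S^+\setminus S$ lies within distance $2u$ of $\partial S^+$, and $2du\le r^2$. The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(P_S\|P^+)\le\frac{\int_{S^+\setminus S}h}{\int_Sh}\le Cr^{2+2\alpha}.$$

By Fano's inequality, any procedure that tries to identify $S$ among the selected unions has average error probability at least
$$1-\frac{Cnr^{2+2\alpha}+\ln2}{(J/4)\ln Q}.$$
Take $r=c_2\sqrt{\rho_n}$, so that $nr^{d+1+2\alpha}=c_2^{d+1+2\alpha}V$. Since $J\ln Q\ge c\,4^{-d}Vr^{1-d}$, the error probability is at least $1/2$ when $c_2$ is small. Applying this to the selected union closest to $\hat S_n$ gives
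$$\mathcal R(n,d,V)\ge cr^2/\sqrt{d\ell}\ge c\rho_n/\sqrt{dL_n}.\qquad∎$$

## 5 Proof of Theorem 3 and Proposition 3

### 5.1 Proof of Theorem 3

We may assume that $d$ is large. If $S$ is convex, so are $K$ and the function $g$ in the proof of Lemma 1. The function $\Phi(x)=\max_v\{g(x+v)-2|v|^2\}-7/8$ is then convex, and so is $U$.

For a convex potential, Wang's Harnack inequality [18] states that the semigroup $P_T$ of the diffusion $Y$ satisfies
$$(P_T\chi(z))^2\le P_T(\chi^2)(z')\,e^{|z-z'|^2/(2T)}$$
for all $z,z'$ and all bounded measurable $\chi\ge0$. Take $T=2(D_0+1)^2/(\theta d)$ and integrate over $z'\in S$ with respect to $\pi$, recalling that $\pi(S)\ge1/3$. When $s(z)\le1$, we find that $P_T(z,\cdot)$ has a density $q_z$ with respect to $\pi$ such that $\int q_z^2d\pi\le3e^{\theta d/4}$.

For large $d$, the condition $U(z)\le\lambda$ in the proof of Lemma 6 implies $s(z)\le1$. The bound above can thus replace Lemma 5 in that proof, and $e^{\theta d/4+C\ell}$ charts suffice.

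We now repeat Case B of Section 3.3 on the restricted class. We get $\ln\#\mathcal A\le e^{\theta d/2+C\ell}$ and $\varepsilon=C(\ln ed)^2/\sqrt d$. For $n\ge e^{\theta d}$, we have $p_0n\ge4\ln\#\mathcal A+e^{\theta d/2}$. The exceptional event contributes at most $2(1+e^3D_0^d)\exp(-e^{\theta d/2}/4)\le C\varepsilon$ to the risk. ∎

### 5.2 Proof of Proposition 3

We may take $S=B$. The points with $|x|<1-t/d$ form a fraction at most $e^{-t}$ of $B$. Any other point $x$ can belong to $\operatorname{conv}(\mathcal X_n)$ only if the cap $\{z\in B:\langle z,x/|x|\rangle\ge1-t/d\}$ contains an observation. This cap lies in a ball of radius $\sqrt{2t/d}$, so that event has probability at most $n(2t/d)^{d/2}$. Integrating over $x$ gives the result. ∎
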